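# Faithful and Unfaithful Probability Distributions in Monotone and Linear Causal Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faithfulness is usually assumed because it holds for almost all parameter values. Here it is proved for every member of a nonparametric class. Suppose that each variable, given its parents, has a positive density on a bounded interval whose ends are continuous and strictly monotone, in a common direction, in each parent. All such distributions are faithful if and only if no two directed paths with the same ends have opposite signs. For linear systems with arbitrary coefficients and noise from any one of three non-Gaussian classes, all conditional independences are determined, and each unfaithful one requires an exact cancellation of directed paths. In bounded systems without opposing paths, direct causes are identified in the presence of hidden variables, and linear effects can be estimated uniformly consistently.

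## 1 Introduction

Constraint-based causal discovery reads a directed acyclic graph (DAG) from conditional independences (Pearl (1988), Spirtes et al. (2000)). It needs faithfulness, which says that every conditional independence comes from a d-separation. Faithfulness holds outside a null set of discrete or Gaussian parameters (Meek (1995), Spirtes et al. (2000)), and on an open dense set of nonparametric models (Boeken et al. (2024)). These results do not certify any particular system. Moreover, nearly unfaithful distributions are common (Uhler et al. (2013)), and they obstruct uniformly consistent inference (Robins et al. (2003)). Weaker assumptions are studied by Ramsey et al. (2006) and Marx et al. (2021). Sadeghi (2017) characterises faithfulness by axioms on the independences themselves.

Liu (2025) constructs unfaithful binary triples and proposes to carry the investigation to other families of distributions. Behind this proposal lies a general question: *which properties of the causal mechanisms permit an unfaithful distribution, and which exclude it?* The textbook answer is the cancellation of directed paths with opposite signs. That answer is incomplete. Liu's Example 2 is a noisy parity, and a Gaussian triangle can be unfaithful with all coefficients positive. See Drton et al. (2024) for the Gaussian case, and the preprint arXiv:2612.35099 for nonparametric triangles that are unfaithful without pointwise cancellation.

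The purpose of this paper is to show that the textbook answer is complete for large classes of continuous systems. Call a signed DAG *coherent* if directed paths with the same ends always have the same sign, as in the coherent feed-forward loops of Mangan and Alon (2003). There are three main results.

1. All monotone bounded networks on a signed DAG are faithful if and only if the DAG is coherent (Theorem 3). The functional forms and the shapes of the densities are unrestricted. In particular, every model $X_v=f_v(X_{pa(v)})+\varepsilon_v$ is faithful when the $f_v$ are continuous and strictly increasing and each noise density is positive exactly on a bounded interval.
2. In linear systems with arbitrary coefficients, every conditional independence is decided by an explicit rule that asks only which sums over directed paths vanish (Theorem 4). This holds for three classes of noise, which between them contain the uniform, Laplace, exponential, gamma, logistic and Student laws.
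3. In coherent monotone bounded networks with hidden variables, the observed support identifies all direct causes (Theorem 5). Linear effects have a uniformly consistent estimator that needs neither a causal order nor a lower bound on the coefficients (Theorem 6).

Earlier work on faithfulness for all parameter values concerns mainly undirected graphs, through trees (Becker et al. (2000)) or total positivity (Fallat et al. (2017)). Signed DAGs are used by VanderWeele and Robins (2010) to sign associations. For empty conditioning sets, the second result is the Darmois–Skitovich theorem (Kagan et al. (1973)), which underlies linear non-Gaussian causal discovery (Shimizu et al. (2006), Salehkaleybar et al. (2020)).

Several ideas are borrowed. Independence implies variation independence (Dawid (2001)), and this fact drives bounded component analysis (Cruces (2010)). Describing d-separation by shared noise variables is familiar; see Garrabrant et al. (2024). The singular hyperplanes in Theorem 2 are analogous to those of box splines (de Boor et al. (1993)). Extreme observations are used for estimation or identification by Davis and McCormick (1989), Gnecco et al. (2021) and Ben-Moshe and Genesove (2025).

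In §2 the models are defined and two basic theorems on dependence are proved. In §3 unfaithful examples show the role of the hypotheses. In §4 the general classification is obtained. Hidden variables and uniform consistency are treated in §5, and §6 is a discussion.

## 2 The bounded and the linear causal DAG

Let $G$ be a DAG with finite vertex set $V$, and let $X=(X_v)_{v\in V}$ be real random variables with law $P$. Write $pa(v)$ for the parents of $v$, and $an(v)$ for its ancestors, including $v$. If $P$ factorises according to $G$, every d-separation gives a conditional independence. The law $P$ is *faithful* if the converse holds. It suffices to check the converse for statements $X_i\perp\!\!\!\perp X_j\mid X_S$ with distinct $i,j\notin S$.

A *bounded network* is a law with density $\prod_v p_v(x_v\mid x_{pa(v)})$, where
$$p_v(x_v\mid x_{pa(v)})>0\iff l_v(x_{pa(v)})<x_v<u_v(x_{pa(v)}),$$
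and $l_v<u_v$ are continuous real functions on $\mathbb R^{pa(v)}$. For $e\in[0,1]^V$, define $x(e)$ recursively by
$$x_v=(1-e_v)\,l_v(x_{pa(v)})+e_v\,u_v(x_{pa(v)}).\tag{1}$$
This is a homeomorphism of the cube onto the support of $P$.

Fix $S\subset V$ and put $U=V\setminus S$. For $s\in\mathbb R^S$, let $F_v(e;s)$ be the value given by recursion (1) when every arrow leaving a vertex $t\in S$ carries the number $s_t$ in place of the value of $t$. Each $F_v$ is continuous.

**Lemma 1.**

1. *One has $x_S(e)=s$ if and only if $F_t(e;s)=s_t$ for all $t\in S$. In that case $x_v(e)=F_v(e;s)$ for all $v$.*
2. *For $t\in S$, the coordinate $e_t$ enters only $F_t$, which is affine in $e_t$ with positive slope.*
3. *Define the random point $\hat e$ by $x(\hat e)=X$. Then $(\hat e_U,X_S)$ has a density. It is positive at $(e_U,s)$ whenever $e_U\in(0,1)^U$ and each $s_t$ lies strictly between the values of $F_t(e;s)$ at $e_t=0$ and $e_t=1$.*

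*Proof.* Part 1 follows by induction along a topological order, and part 2 from the definition. For part 3, make the substitution (1) in each variable $x_v$, $v\in U$, one at a time. This multiplies the density by $\prod_{v\in U}(u_v-l_v)>0$. ∎

Call the network *definite given $S$* if, for each pair $v,w$, the function $F_v$ is always strictly increasing in $e_w$, always strictly decreasing in $e_w$, or free of $e_w$. Let $A_v$ be the set of $w$ on which $F_v$ depends. Its elements are the *sources* of $v$. Vertices $i,j\notin S$ are *linked given $S$* if there is a chain
$$i=t_0,\ t_1,\dots,t_m,\ t_{m+1}=j,\qquad t_1,\dots,t_m\in S,\qquad A_{t_k}\cap A_{t_{k+1}}\neq\emptyset\quad(0\le k\le m).\tag{2}$$
The case $m=0$ is allowed. In a shortest chain the vertices are distinct, and nonconsecutive vertices have no common source.

**Theorem 1.** *Let a bounded network be definite given $S$. If $i$ and $j$ are linked given $S$, then $X_i$ and $X_j$ are not conditionally independent given $X_S$.*

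*Proof.* Take a shortest chain (2). Choose signs successively in $\Phi_k=\pm F_{t_k}$, with $\Phi_0=F_i$, so that $\Phi_k$ and $\Phi_{k+1}$ move in opposite directions in at least one common source. Let $C_k$ be the set of all common sources in which they move oppositely. The sets $C_0,\dots,C_m$ are nonempty and disjoint. Put $A=\bigcup_kA_{t_k}$ and $C=\bigcup_kC_k$.

After replacing some coordinates $e_w$ by $1-e_w$, one may assume that:

- in each coordinate of $C_k$, the function $\Phi_k$ increases and $\Phi_{k+1}$ decreases;
- in each coordinate of $A\setminus C$, every $\Phi_k$ that depends on it increases.

Let $e^\circ$ equal $0$ on $C$, $1$ on $A\setminus C$, and $1/2$ elsewhere. Put $x^\circ=x(e^\circ)$ and $s^\circ=x^\circ_S$. In Steps 1 and 2 all functions are evaluated at $s=s^\circ$.

*Step 1. If $x_S(e)=s^\circ$ and $x_j(e)=x_j^\circ$, then $x_i(e)\le x_i^\circ$.*

By Lemma 1, $\Phi_k(e)=\Phi_k(e^\circ)$ for $1\le k\le m+1$. In the coordinates $A_j$, the point $e^\circ$ is the unique maximiser of $\Phi_{m+1}$. Hence $e=0$ on $C_m$.

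Suppose that $e=0$ on $C_k$, where $k\ge1$. Given this, $e^\circ$ is the unique maximiser of $\Phi_k$ in its remaining sources. Hence $e=0$ on $C_{k-1}$. By induction $e=0$ on $C_0$, and therefore $\Phi_0(e)\le\Phi_0(e^\circ)$.

*Step 2. There is a point $e'$ with $x_S(e')=s^\circ$, $x_i(e')>x^\circ_i$ and $e'_S\in(0,1)^S$.*

Starting from $e^\circ$, raise the coordinates in each $C_k$ to a value $\eta_k>0$. Then $\Phi_0$ increases strictly. For $1\le k\le m$, the new value of $\Phi_k$ depends only on $\eta_{k-1}$ and $\eta_k$, and it would exceed the old value if $\eta_{k-1}$ were zero. Choose $\eta_m,\eta_{m-1},\dots,\eta_0$ in this order, each small enough. Then all of $\Phi_0,\dots,\Phi_m$ increase strictly, and the new point is as close to $e^\circ$ as desired.

Now restore each equation $F_t=s_t^\circ$, $t\in S$, by a small change of $e_t$, using Lemma 1(2). If $t$ is on the chain, $e_t$ moves strictly down from $1$. Otherwise it stays near $1/2$. The value of $\Phi_0$ is not affected. This gives $e'$.

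*Step 3. Conclusion.*

By Step 1, the point $(x_i(e'),x_j^\circ,s^\circ)$ is outside the compact support of $(X_i,X_j,X_S)$. So it has an open neighbourhood $I\times I'\times O$ of probability zero.

The strict inequalities on $s$ in Lemma 1(3), and the condition $F_i(e;s)\in I$, hold at $(e'_U,s^\circ)$. They therefore hold nearby. After shrinking $O$, it follows that $P(X_i\in I\mid X_S)>0$ almost surely on $\{X_S\in O\}$. Also $P(X_j\in I',X_S\in O)>0$, because $x^\circ$ is in the support. Conditional independence would give
$$0=P(X_i\in I,X_j\in I',X_S\in O)=\mathbb E\big[P(X_i\in I\mid X_S)\,\mathbf 1\{X_j\in I',X_S\in O\}\big]>0,$$
a contradiction. ∎

A *linear network* is a system
$$X_v=\sum_{w\in pa(v)}\beta_{vw}X_w+\varepsilon_v$$
with nonzero coefficients and independent noises. For these networks boundedness can be dispensed with.

Call an integrable function on $\mathbb R$ *regular off* a finite set $\Sigma$ if it is $C^\infty$ outside $\Sigma$, and all its derivatives are integrable outside each neighbourhood of $\Sigma$. Consider three classes of noise with a density $f$.

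- **(L) Light noise.** One has $\mathbb E\exp(c\varepsilon^2)<\infty$ for every $c>0$. All bounded noises with a density belong to this class.
- **(R) Rough noise.** The density is regular off a finite nonempty set $\Sigma$. For each $\sigma\in\Sigma$ there are $C\neq0$ and $\kappa>0$ with
$$\int\chi(t)f(\sigma+t)e^{\mathrm i\tau t}dt\sim C\tau^{-\kappa}\qquad(\tau\to+\infty).$$
Here $\chi$ is a smooth cutoff of small support, equal to $1$ near $0$; its choice is immaterial. Jumps, corners and power singularities have this property. Examples are the uniform, beta, Laplace, exponential, gamma and Pareto laws.
- **(S) Student-type noise.** After a translation, the characteristic function satisfies $\varphi(\tau)\sim C\tau^{\kappa}e^{-r\tau}$ as $\tau\to+\infty$, with $C\ne0$, $\kappa\ge0$ and $r>0$. Examples are the logistic law and the Student laws with at least one degree of freedom.

**Lemma 2.** *Let finitely many vectors $a_w$ span $\mathbb R^d$, and let $f_w$ be regular off $\Sigma_w$. The image of $\prod_wf_w(t_w)\,dt$ under $t\mapsto\sum_wt_wa_w$ has a density that is $C^\infty$ outside the finitely many affine subspaces*
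$$\operatorname{span}\{a_w:w\in W\}+\sum_{w\notin W}\sigma_wa_w,\qquad\sigma_w\in\Sigma_w,\tag{3}$$
*where $W$ ranges over the index sets whose vectors do not span $\mathbb R^d$.*

*Proof.* Fix $z$ outside these subspaces. Split each $f_w$ into a smooth part with integrable derivatives and parts supported within distance $\eta$ of single points of $\Sigma_w$. Expand the product. In a given term, let $W$ index the smooth factors.

If the corresponding vectors span $\mathbb R^d$, the Fourier transform of the term decreases rapidly, so the term is smooth. Otherwise the term is supported within $O(\eta)$ of a subspace (3), and it vanishes near $z$ for small $\eta$. ∎

The next theorem is a conditional counterpart of the Darmois–Skitovich theorem.

**Theorem 2.** *Let $Z=\sum_wa_w\varepsilon_w$, where the $a_w$ span $\mathbb R^d$ and $d\ge2$. Let the $\varepsilon_w$ be independent, and all in (L), all in (R), or all in (S). Suppose that some of the $a_w$ span a hyperplane $H$ whose unit normal $h$ has $h_1h_2\neq0$. Then $Z_1$ and $Z_2$ are not conditionally independent given $Z_*=(Z_3,\dots,Z_d)$.*

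*Proof.* Put $c_w=\langle h,a_w\rangle$, $J=\{w:c_w=0\}$ and $Z^J=\sum_{w\in J}a_w\varepsilon_w$. The vector $Z^J$ has a density $q$ on $H$, and at least one index lies outside $J$.

Assume conditional independence. The density $p$ of $Z$ then satisfies
$$p(x,y,s)\,p(x+\lambda,y+\mu,s)=p(x+\lambda,y,s)\,p(x,y+\mu,s)\tag{4}$$
for almost all arguments, and hence wherever it is continuous at the four points.

*Case (L).* Let $K_w(\tau)=\log\mathbb Ee^{\tau\varepsilon_w}$. The inequality $\tau\varepsilon\le\tau^2/(4c)+c\varepsilon^2$ shows that $K_w(\tau)=o(\tau^2)$. So the second derivative of the convex function $\sum_{w\notin J}K_w(c_w\tau)$ tends to zero along some sequence $\tau_n$.

Reweight the law by $e^{\tau_n\langle h,Z\rangle}$ and normalise. This preserves conditional independence, since the weight is a product over coordinates. The noises stay independent. Those in $J$ keep their laws, and the others have variances $K_w''(c_w\tau_n)\to0$. After translation one obtains vectors
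$$Z^{(n)}=Z^J+\Delta_n,$$
each satisfying the conditional independence, with $\Delta_n$ independent of $Z^J$ and $\Delta_n\to0$ in probability.

Since $h_2\ne0$, deleting the second coordinate maps $H$ isomorphically onto $\mathbb R^{d-1}$. Thus $(Z^J_1,Z^J_*)$ has a density. By continuity of translation in $L^1$, the densities of $(Z_1^{(n)},Z_*^{(n)})$ converge in $L^1$. The same holds for $(Z_2^{(n)},Z_*^{(n)})$.

Conditional products of marginal densities satisfy
$$\|p_{1*}\,p_{2|*}-p'_{1*}\,p'_{2|*}\|_1\le\|p_{1*}-p'_{1*}\|_1+2\|p_{2*}-p'_{2*}\|_1$$
by the triangle inequality. Hence the densities of $Z^{(n)}$ converge in $L^1(\mathbb R^d)$. But $Z^{(n)}$ converges in law to $Z^J$, which is carried by a hyperplane. This is a contradiction.

*Case (R).* For each $w\notin J$, translate $\varepsilon_w$ so that the point of $\Sigma_w$ maximising $c_w\sigma$ is $0$. By Lemma 2 applied in $H$, the density $q$ is positive on some open subset of $H$. Choose an open ball $B$, centred on $H$, such that $q>0$ on $B\cap H$ and $B$ meets no subspace (3) other than $H$. Then $p$ is smooth on $B\setminus H$.

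It will be shown first that $p$ does not agree almost everywhere with a smooth function near any $z\in B\cap H$. Suppose that it does, on a ball $B'\subset B$ centred at $z$.

Let $p_0$ be obtained from $p$ by replacing $f_w$ with $\chi f_w$ for all $w\notin J$. Then $p-p_0$ is a sum of terms, each with a factor $(1-\chi)f_w$, $w\notin J$, that is smooth at $0$. For such a term, $H$ is not among the subspaces (3). Indeed, equality with $H$ requires $W\subset J$ and $\sum_{w\notin J}c_w\sigma_w=0$, which forces $\sigma_w=0$ for all $w\notin J$. So $p_0$ is smooth on $B'$, however small the support of $\chi$ is.

Take a smooth bump $b\ge0$ on $H$ with $b(z)>0$. If $b$ and $\chi$ have small supports, then
$$\rho(r)=\int_Hb(y)\,p_0(y+rh)\,dy$$
is smooth and compactly supported. Its Fourier transform $\hat\rho$ therefore decreases rapidly. On the other hand,
$$\hat\rho(\tau)=\int Q(t)\prod_{w\notin J}(\chi f_w)(t_w)\,e^{\mathrm i\tau c_wt_w}\,dt,\qquad Q(t)=\mathbb E\,b\Big(Z^J+\pi_H\sum_{w\notin J}t_wa_w\Big),$$
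where $\pi_H$ is the orthogonal projection onto $H$. The function $Q$ is smooth and $Q(0)>0$.

On the support of the integrand, write $Q(t)=\int\tilde Q(\xi)e^{\mathrm i\langle\xi,t\rangle}d\xi$ with $\tilde Q$ a Schwartz function. Let $g_w$ be the Fourier transform of $\chi f_w$. Then
$$\frac{\hat\rho(\tau)}{\prod_{w\notin J}g_w(\tau c_w)}=\int\tilde Q(\xi)\prod_{w\notin J}\frac{g_w(\tau c_w+\xi_w)}{g_w(\tau c_w)}\,d\xi .$$
By (R), each ratio in the integral tends to $1$ and is $O((1+|\xi_w|)^{\kappa_w})$, uniformly for large $\tau$. So the integral tends to $Q(0)>0$. Hence $\hat\rho$ decreases only polynomially, which proves the assertion.

In particular, $p$ does not vanish near the centre of $B$. Choose $z'\notin H$ close to the centre with $p(z')>0$. Define $\lambda,\mu$ by $\lambda h_1=\mu h_2=\langle h,z'\rangle/2$, and put $z=z'-(\lambda,\mu,0)\in B\cap H$. When the first point in (4) is $z$, the other three lie in $B\setminus H$. Solving (4) for $p(x,y,s)$ shows that $p$ agrees almost everywhere with a smooth function near $z$. This is a contradiction.

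*Case (S).* Translate the noises as in (S). The characteristic function $\varphi(\xi)=\prod_w\varphi_w(\langle a_w,\xi\rangle)$ decreases exponentially. Thus $p$ is smooth, with all derivatives in $L^2$, and (4) gives $p\,\partial_1\partial_2p=\partial_1p\,\partial_2p$. Taking the Fourier transform at $\tau h$ and symmetrising yields
$$\int\varphi(\xi)\,\varphi(\tau h-\xi)\,(2\xi_1-\tau h_1)(2\xi_2-\tau h_2)\,d\xi=0.$$
Substitute $\xi=\vartheta\tau h+\omega$ with $\omega\in H$, and put $\omega^w=\langle a_w,\omega\rangle$. For large $\tau$ the identity becomes
$$\iint\prod_{w\in J}|\varphi_w(\omega^w)|^2\prod_{w\notin J}\Psi_w\prod_{k=1,2}\Big((2\vartheta-1)h_k+\frac{2\omega_k}{\tau}\Big)\,d\vartheta\,d\omega=0,\tag{5}$$
where
$$\Psi_w=\frac{\varphi_w(\vartheta\tau c_w+\omega^w)\,\varphi_w((1-\vartheta)\tau c_w-\omega^w)}{\tau^{\kappa_w}\varphi_w(\tau c_w)} .$$
As $\tau\to\infty$, the factor $\Psi_w$ tends to a fixed nonzero multiple of $(\vartheta(1-\vartheta))^{\kappa_w}$ for $0<\vartheta<1$. It tends to $0$ for $\vartheta\notin[0,1]$.

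Let $D(\vartheta)$ be the distance from $\vartheta$ to $[0,1]$. For any $\gamma\in(0,1]$, condition (S) gives
$$|\Psi_w|\le\text{const}\cdot(1+|\vartheta|+|\omega|)^{2\kappa_w}\exp\{-2\gamma r_w(|c_w|D(\vartheta)-|\omega^w|)\}.$$
The first product in (5) decreases exponentially in $\omega$, since the $a_w$ with $w\in J$ span $H$. For small $\gamma$ these bounds give an integrable majorant. The left side of (5) therefore tends to a nonzero multiple of
$$h_1h_2\int_H\prod_{w\in J}|\varphi_w(\omega^w)|^2d\omega\int_0^1(2\vartheta-1)^2\big(\vartheta(1-\vartheta)\big)^{\sum_{w\notin J}\kappa_w}d\vartheta\ne0 .$$
This contradicts (5). ∎

## 3 Unfaithful probability distributions in small DAGs

In the following examples all noise variables are independent.

**Example 1.** Let
$$X=\varepsilon_1,\qquad Z=X+\varepsilon_2,\qquad Y=Z-X+\varepsilon_3 .$$
Then $X\perp\!\!\!\perp Y$ for any noise laws. This is the cancellation of two directed paths with opposite signs. The remaining examples contain no such pair of paths.

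**Example 2.** Let the noises be standard normal, and let
$$X=\varepsilon_1,\qquad Y=X+\varepsilon_2,\qquad Z=X+Y+\varepsilon_3 .$$
The form $x^2+(y-x)^2+(z-x-y)^2$ has no $xy$ term. Hence $X\perp\!\!\!\perp Y\mid Z$, although $X\to Y$.

Thus Gaussian noise must be excluded. Applying the normal distribution function to each variable gives an unfaithful bounded network with increasing mechanisms, but with $l_v=0$ and $u_v=1$. So it matters that the ends of the conditional range move with the parents.

**Example 3.** Let the noises be uniform on $(0,1)$, and let
$$X=\varepsilon_1,\qquad Z=X+\varepsilon_2,\qquad Y=\cos(2\pi Z)+\varepsilon_3 .$$
The fractional part of $Z$ is independent of $X$, so $X\perp\!\!\!\perp Y$. This bounded network is a continuous relative of the parity example. It shows that monotonicity cannot be omitted.

**Example 4.** Let $A,B,C$ and the three noises be independent Poisson variables with mean $1$. Put
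$$X=A+B+\varepsilon_1,\qquad Y=A+C+\varepsilon_2,\qquad Z=A+B+C+\varepsilon_3 .$$
Given $Z=n$, the vector $(A,B,C,\varepsilon_3)$ is distributed as the counts of $11,10,01,00$ in $n$ tosses of two fair coins. The totals $A+B$ and $A+C$ for the two coins are independent. Hence $X\perp\!\!\!\perp Y\mid Z$, although the path $X\leftarrow A\to Y$ is open.

So non-Gaussianity alone, which suffices for the Darmois–Skitovich theorem, does not suffice for its conditional version.

## 4 General unfaithful probability distributions in causal DAGs

Give each arrow of $G$ a sign. A bounded network is *monotone* with these signs if $l_v$ and $u_v$ are both strictly increasing in $x_w$ for each positive arrow $w\to v$, and both strictly decreasing in $x_w$ for each negative arrow.

This covers every system $X_v=f_v(X_{pa(v)},\varepsilon_v)$ in which $f_v$ is $C^1$ with nowhere vanishing partial derivatives, and the independent noises have densities that are positive exactly on bounded open intervals. The sign of a directed path is the product of the signs of its arrows.

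**Theorem 3.** *For any signed DAG $G$, the following are equivalent.*

1. *$G$ is coherent: directed paths with the same initial and final vertices have the same sign.*
2. *Every monotone bounded network with these signs is faithful to $G$.*

*Proof.* "$1\Rightarrow2$". Fix $S$. The right side of (1) is strictly increasing in $e_v$. For every $e_v\in[0,1]$, it is also strictly monotone in each parent, with the sign of the arrow.

By coherence, all contributions of a coordinate $e_w$ to $F_v$ have the same sign. Induction along a topological order shows that the network is definite given $S$, with
$$A_v=\{v\}\cup\{w\notin S:\text{some directed path from $w$ to $v$ has no interior vertex in }S\}.\tag{6}$$

Let a path d-connect $i$ and $j$ given $S$. At each collider outside $S$, insert a detour down a shortest directed path to $S$ and back. This gives a walk whose colliders lie in $S$ and whose other vertices lie outside $S$.

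Cut the walk at its colliders. Each piece consists of two directed paths, possibly trivial, leaving one vertex $w\notin S$. By (6), $w$ is a source of both ends of the piece. So $i$ and $j$ are linked, and Theorem 1 gives conditional dependence.

"$2\Rightarrow1$". Suppose that two directed paths from $i$ to $j$ have opposite signs. Consider linear networks with uniform noises and the prescribed coefficient signs. They are monotone bounded networks, and their coefficients range over a connected set.

The total effect of $i$ on $j$ is the sum, over directed paths, of the products of coefficients. It takes both signs: give the arrows of either path absolute value $1$, and make the other coefficients small. So it vanishes for some coefficients.

For these coefficients $\varepsilon_i$ is independent of $(X_j,X_{pa(i)})$. Hence $X_i\perp\!\!\!\perp X_j\mid X_{pa(i)}$. But each directed path from $i$ to $j$ is d-connecting given $pa(i)$. ∎

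For linear networks the unfaithful independences can be listed exactly. Let $T^S_{vw}$ be the sum of the products of coefficients over the directed paths from $w$ to $v$ that have no interior vertex in $S$. Put $T^S_{vv}=1$ and
$$A_v=\{v\}\cup\{w\notin S:T^S_{vw}\neq0\}.\tag{7}$$
Linking is defined by (2) with these source sets.

**Theorem 4.** *Consider a linear network with arbitrary nonzero coefficients, whose noises are all in (L), all in (R), or all in (S). For disjoint $D,D',S\subset V$,*
$$X_D\perp\!\!\!\perp X_{D'}\mid X_S\iff\text{no $i\in D$ and $j\in D'$ are linked given $S$}.$$
*In particular, the network can be unfaithful only if some nonempty sum $T^S_{vw}$ vanishes. It is faithful whenever its signs are coherent.*

*Proof.* Repeated substitution, stopped at vertices of $S$, gives
$$X_v=R_v+\sum_{t\in S\setminus\{v\}}T^S_{vt}X_t,\qquad R_v=\sum_{w\in A_v}T^S_{vw}\varepsilon_w .\tag{8}$$
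The map from $X_S$ to $R_S$ is triangular with unit diagonal. So the independence in question is equivalent to $R_D\perp\!\!\!\perp R_{D'}\mid R_S$.

"$\Leftarrow$". Let $S_1$ consist of the vertices of $S$ that can be reached from $D$ by a chain of overlapping source sets through $S$. Put $S_2=S\setminus S_1$. The sources of $D\cup S_1$ are disjoint from those of $D'\cup S_2$. Hence $(R_D,R_{S_1})$ and $(R_{D'},R_{S_2})$ are independent, which gives the assertion.

"$\Rightarrow$". Suppose that $i\in D$ and $j\in D'$ are linked. Write
$$Z=(R_i,R_j,R_S)=\sum_wa_w\varepsilon_w\in\mathbb R^d,\qquad d=|S|+2 .$$
The $a_w$ span $\mathbb R^d$ by triangularity. For $t\in S$, the vector $a_t$ is the coordinate vector of $t$.

Take a shortest chain (2), and choose $w_k\in A_{t_k}\cap A_{t_{k+1}}$. Let $h$ vanish off the chain, put $h_{t_0}=1$, and solve successively
$$h_{t_k}T^S_{t_kw_k}+h_{t_{k+1}}T^S_{t_{k+1}w_k}=0,\qquad 0\le k\le m .$$
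All the $h_{t_k}$ are nonzero. In particular $h_ih_j\ne0$.

On the chain, the vector $a_{w_k}$ is nonzero exactly at $t_k$ and $t_{k+1}$. So $a_{w_0},\dots,a_{w_m}$, together with the $a_t$ for $t\in S$ off the chain, are $d-1$ linearly independent vectors orthogonal to $h$. By Theorem 2, $R_i$ and $R_j$ are dependent given $R_S$.

Finally, if no nonempty sum vanishes, then (7) coincides with (6). In that case d-connected vertices are linked, as in the proof of Theorem 3. ∎

For example, take noise densities proportional to $\exp(-|t|^\gamma)$, with arbitrary scales. They are rough for $0<\gamma<2$ and light for $\gamma>2$. By Theorem 4 and Example 2, the Gaussian value $\gamma=2$ is the only one that admits an unfaithful linear network with positive coefficients.

## 5 Hidden variables and uniform consistency

Theorems 3 and 4 allow any vertices outside the tested statement to be hidden. For bounded networks, more than the Markov equivalence class can be recovered.

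**Theorem 5.** *Consider a monotone bounded network on a coherent DAG, and let $O\subset V$ be the observed vertices. For distinct $w,t\in O$, the support of $X_O$ determines:*

1. *whether $w$ is an ancestor of $t$ and, if so, the sign of the directed paths from $w$ to $t$;*
2. *whether $w$ is a direct cause of $t$ relative to $O$, that is, whether some directed path from $w$ to $t$ has all its interior vertices hidden.*

*The number of hidden vertices need not be known.*

*Proof.* By (6) with $S=\emptyset$, the minimisers of $x_t(e)$ form a face of the cube on which exactly the coordinates in $an(t)$ are fixed. On this face, $x_w$ is constant if and only if $w\in an(t)$. By coherence, the constant is the minimum of $x_w$ when the sign is positive, and its maximum when the sign is negative. This proves part 1.

For part 2, restrict the network to $an(t)$. Reverse every variable whose paths to $t$ are negative. All arrows then become positive. Put $S=(O\cap an(t))\setminus\{t\}$ and $s^\circ=x_S(0)$. By part 1, the support of the transformed $(X_S,X_t)$ is known, and $s^\circ$ is the least point of the support $K_S$ of $X_S$.

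For $s\in K_S$, let $g(s)$ be the least value of $x_t$ in the support with $x_S=s$. It will be shown that
$$g(s)=F_t(0;s)\qquad\text{for all }s\in K_S\text{ near }s^\circ.\tag{9}$$
Monotonicity gives $g(s)\ge F_t(0;s)$, and also $s_v\ge F_v(0;s)$ for $v\in S$. The latter inequalities are equalities at $s^\circ$.

So for $s\in K_S$ near $s^\circ$, the equations $F_v(e;s)=s_v$, $v\in S$, can be solved with small $e_v\ge0$ for $v\in S$ and all other coordinates zero. At that point $x_S=s$ and $x_t=F_t(0;s)$, by Lemma 1. This proves (9).

The function $F_t(0;s)$ is strictly increasing in $s_w$ if $w$ is a direct cause of $t$ relative to $O$. Otherwise it is free of $s_w$. The set $K_S$ is the closure of the open set $x_S((0,1)^V)$, so it has interior points arbitrarily near $s^\circ$. Thus $g$ distinguishes the two cases. ∎

Robins et al. (2003) consider a treatment $X$, an outcome $Y$ and a hidden confounder. Their eight graphs form Figure 1 of Liu (2025). They show that faithfulness does not give uniformly consistent inference on the effect. Under coherence and bounded noise such inference is possible.

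For $0<\delta<1$, let $\mathscr L(\delta,N)$ be the class of linear networks on at most $N$ vertices, containing $X=X_i$ and $Y=X_j$, such that:

- the signs are coherent and $|\beta_{vw}|\le1/\delta$;
- each noise density is at least $\delta$ on an interval of length at least $\delta$, and zero outside that interval.

The graph is unknown. Only independent copies $(X^{(1)},Y^{(1)}),\dots,(X^{(n)},Y^{(n)})$ are observed. The target is the total effect $\theta=T^\emptyset_{ji}$.

Among the pairs $(a,b)$ with $X^{(a)}-X^{(b)}\ge\delta/2$, choose one that minimises the score
$$\frac{Y^{(a)}+Y^{(b)}-2\min_cY^{(c)}}{X^{(a)}-X^{(b)}},\qquad\text{and put}\qquad\hat\theta=\frac{Y^{(a)}-Y^{(b)}}{X^{(a)}-X^{(b)}} .$$
If there is no such pair, put $\hat\theta=0$.

**Theorem 6.** *There is $c=c(\delta,N)>0$ such that, for all $n$ and all $0<\eta<1$,*
$$\sup_{P\in\mathscr L(\delta,N)}P(|\hat\theta-\theta|>\eta)\le2\exp(-c\,n\,\eta^N).$$

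*Proof.* Let $y_0$ be the minimum of the support of $Y$. There is a decomposition
$$Y-y_0=|\theta|\,\tilde X+R,\qquad \tilde X\ge0,\quad R\ge0,$$
where $\tilde X=\pm X+\text{const}$, with the sign of $\theta$ if $\theta\ne0$. For $\theta=0$ this is immediate. For $\theta\ne0$, reverse variables in $an(j)$ so that all coefficients there are positive, and translate the noises to have minimum zero. Then apply (8) with $S=\{i\}$.

For an admissible pair, put $\Delta=X^{(a)}-X^{(b)}$, and let $\Lambda$ be its score with $y_0$ in place of the sample minimum. The slope of the pair is $\theta+(R^{(a)}-R^{(b)})/\Delta$. Since $\tilde X^{(a)}+\tilde X^{(b)}\ge\Delta$, one has $\Lambda\ge|\theta|+(R^{(a)}+R^{(b)})/\Delta$. Hence
$$|\text{slope}-\theta|\le\Lambda-|\theta|.\tag{10}$$

Take a corner of the noise box at which $Y=y_0$. Take a second corner by moving $\varepsilon_i$ to the other end of its interval, whose length is $\ell\ge\delta$. Between these corners $X$ changes by $\pm\ell$, and $Y$ rises by $|\theta|\ell$.

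Both $X$ and $Y$ are $L$-Lipschitz functions of the noise in the maximum norm, where $L=L(\delta,N)\ge1$. Also $|\theta|\le L$. Let $0<\rho\le\delta/(4L)$. With probability at least $1-2\exp\{-n(\delta\rho)^N\}$, each of the two corners is within $\rho$ of a sampled noise vector.

On this event the two observations form an admissible pair with
$$\Lambda\le\frac{|\theta|\ell+2L\rho}{\ell-2L\rho}\le|\theta|+\frac{4L(1+L)\rho}{\delta}.$$
The sample minimum of $Y$ is within $L\rho$ of $y_0$. So the score of each admissible pair lies between $\Lambda-4L\rho/\delta$ and $\Lambda$. By (10), the chosen pair has $|\hat\theta-\theta|\le C\rho$, where $C=4L(2+L)/\delta$. Taking $\rho=\eta/C$ completes the proof. ∎

Coherence cannot be dropped here. Let $Z$, $\varepsilon_1$ and $\varepsilon_2$ be independent and uniform on $(0,1)$, and put $X=Z+\varepsilon_1$. The equation $Y=X+Z+\varepsilon_2$ can also be written as $Y=2X-\varepsilon_1+\varepsilon_2$. Regarding $\varepsilon_1$ as the hidden confounder gives an incoherent network with the same observed law, and with effect $2$ instead of $1$.

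## 6 Discussion

For monotone bounded networks, faithfulness follows from qualitative knowledge: it is enough that no cause both promotes and inhibits the same variable along different routes. With an independence oracle, the PC algorithm is then correct at every member of the class, and so are its sound extensions to hidden variables. For the linear networks of Theorem 4, the entire independence model, faithful or not, depends only on which directed path sums vanish. The further independences of Gaussian systems do not survive a change of noise to any of the three classes.

Three limitations remain. First, Theorem 3 gives no lower bound on the size of the dependence. None is possible without further conditions, as Example 2 shows when its noises are truncated far in the tails. Second, the rate $n^{-1/N}$ in Theorem 6 worsens with the number of hidden variables, and it is not claimed to be optimal. Third, Theorem 4 requires all noises to lie in one of the three classes. Whether it holds for arbitrary non-Gaussian noises with densities is left open. By Example 4 it is false without densities.
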